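# Separating the Components of Additive Nonparametric Two-Way Fixed Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the individual terms of an additive two-way fixed effect $\sum_k g_k(a_k(\alpha_i),b_k(\gamma_t))$ can be recovered from a single noisy panel when the functions $g_k$, the scalar indices $a_k,b_k$ and the fixed effects are all unknown. With interactive fixed effects, rotation of the factors stands in the way. We show that sufficiently nonlinear terms are identified, together with their number. The indices may be dependent and may outnumber the dimensions of the fixed effects by any amount. We then show that the separation is stable. Constrained least squares over sums of grouped fixed effects estimates every term at the rate $\sqrt{\log n/n}$, where $n=\min\{N,T\}$. No estimator improves on $n^{-1/2}$, even if all the functions are known.

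## 1 Introduction

We study panels whose unobserved heterogeneity is a sum of one-dimensional components,
$$g(\alpha_i,\gamma_t)=\sum_{k=1}^K g_k\big(a_k(\alpha_i),b_k(\gamma_t)\big). \tag{1}$$
The scalar $a_k(\alpha_i)$ is a trait of unit $i$, the scalar $b_k(\gamma_t)$ is the aggregate shock to which that trait responds, and $g_k$ is the response. Nothing on the right-hand side is known. A leading example is
$$Y_{it}=\mu_i+\nu_t+g(\alpha_i,\gamma_t)+\varepsilon_{it},\qquad i\le N,\ t\le T, \tag{2}$$
with unrestricted constants $\mu_i$ and $\nu_t$.

Freeman and Kristensen (2026b) prove that the array $\{g(\alpha_i,\gamma_t)\}$ identifies the fixed effects up to one-to-one transformations. To avoid the curse of dimensionality they then consider (1) with $a_k$ and $b_k$ equal to the $k$th coordinates, the specification behind the additive estimator of Freeman and Kristensen (2026a). Their Theorem 4 obtains a proxy for each coordinate by splitting the singular functions of $g$ into additive parts.

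That split is unique once the coordinates are given. The data, however, determine $\alpha_i$ only up to a transformation that may mix its coordinates. If $g(\alpha,\gamma)=\alpha^\top\gamma$, for instance, then $g$ is additive in every rotated coordinate system. This raises our question: does the panel itself reveal the components, and how accurately?

In Section 2, we show that the decomposition (1) is unique when each $g_k$ is sufficiently nonlinear and the indices satisfy the usual no-concurvity condition for additive models. The indices need not have a joint density. Two-dimensional fixed effects can carry any number of components, even though two of the indices then locally determine all the others.

The closest results that we know of require the latent coordinates to vary freely in an open set, so that the number of components cannot exceed the latent dimension. Lachapelle et al. (2023) identify the blocks of an additive decoder under a condition on its first two derivatives. Sasaki (2024) identifies a sum of bivariate terms in two latent vectors with the help of an auxiliary variable. Neither gives rates of convergence. For observed inputs, Yuan (2011) treats linear indices and Fronzi (2026) additive ones, again with no more terms than inputs.

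In Section 3, we turn a preliminary estimator of the sum into an estimator of each component with the same rate, for every rate down to $\sqrt{\log n/n}$. In model (2) that last rate is attained, and it is optimal up to the logarithm. Its exponent depends neither on $K$ nor on the dimensions of the fixed effects.

The estimator approximates continuous heterogeneity by groups, as do Bonhomme et al. (2022), and uses several groupings at once, as do Beutel et al. (2015) and Cheng et al. (2019). The error of the fitted sum is controlled by familiar arguments (Gao et al., 2015; Klopp et al., 2019). The new step is to control the summands.

Proofs are collected in Appendices A to C.

## 2 Identification of the components

The supports $\Omega_\alpha\subset\mathbb R^{d_\alpha}$ and $\Omega_\gamma\subset\mathbb R^{d_\gamma}$ are compact and convex. The distributions $\pi_\alpha$ and $\pi_\gamma$ have Lebesgue densities bounded away from zero and infinity on them. We take $K\ge2$ and write
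$$I_k=a_k(\Omega_\alpha),\qquad J_k=b_k(\Omega_\gamma),\qquad G_k(\alpha,\gamma)=g_k(a_k(\alpha),b_k(\gamma)).$$
Since additive effects are unrestricted, we normalise each $G_k$ to be *centred*, meaning that it integrates to zero in each argument. For a kernel $H\in L^2(\pi_\alpha\otimes\pi_\gamma)$, let $T_H\psi=\int H(\cdot,\gamma)\psi(\gamma)\,d\pi_\gamma$, with adjoint $T_H^*$.

### 2.1 Assumptions

Each condition stated for $\alpha$ and the $a_k$ is also imposed on $\gamma$ and the $b_k$.

**Assumption 1 (Distinct indices).** Each $a_k$ is $C^1$ on $\Omega_\alpha$. Its restriction to the interior has a nonvanishing gradient and connected level sets. For $k\ne l$, the gradients $\nabla a_k$ and $\nabla a_l$ are linearly independent on a dense set.

The *interaction rank* of $g_k$ on a rectangle $I\times J$ is the dimension, modulo constants, of the span of the functions $g_k(s,\cdot)-g_k(s',\cdot)$ on $J$, for $s,s'\in I$. It is the number of interactive factors needed there once additive effects are removed.

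**Assumption 2 (Nonlinearity).** Each $g_k$ is $C^1$ and has interaction rank at least $2K^2$ on every open rectangle in $I_k\times J_k$.

Every real analytic kernel of infinite rank, such as $e^{sz}$ or $e^{-(s-z)^2}$, satisfies this for all $K$.

**Assumption 3 (No concurvity).** There is $\kappa_0>0$ such that, for all square-integrable $f_1(a_1),\dots,f_K(a_K)$,
$$\operatorname{Var}\Big(\sum_k f_k(a_k)\Big)\ge\kappa_0\sum_k\operatorname{Var}f_k(a_k).$$

This is the standard condition for separating the terms of an additive regression with *observed* regressors (Buja et al., 1989).

**Remark 1.** When the indices are the coordinates of a product of intervals, as in Freeman and Kristensen (2026b), Assumptions 1 and 3 hold automatically. Comparing variances with those under the uniform distribution shows that $\kappa_0$ can be taken as the ratio of the lower to the upper density bound.

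### 2.2 Main result

We compare (1) with a large class of competing decompositions.

**Definition 1.** A centred kernel $H\in L^2(\pi_\alpha\otimes\pi_\gamma)$ is *one-dimensional* if the functions $T_H\psi$, for continuous $\psi$, have $C^1$ versions on the interior of $\Omega_\alpha$ whose gradients span at most a line at each point, and the same holds for $T_H^*$.

Any centred $\tilde g(\tilde a(\alpha),\tilde b(\gamma))$ built from $C^1$ functions is one-dimensional. None of Assumptions 1 to 3 is imposed on the competitors.

**Theorem 1 (Uniqueness).** *Let Assumptions 1 and 2 hold, and suppose that $g=\sum_{l=1}^L H_l$ with $L\le K$ and each $H_l$ one-dimensional. Then $L=K$, and the $H_l$ can be ordered so that the following hold.*

*(i) $H_k$ is almost everywhere a function of $(a_k,b_k)$. If $H_k=\tilde g_k(\tilde a_k,\tilde b_k)$ with $C^1$ functions, then on the interiors of the supports $\tilde a_k$ is a function of $a_k$ and $\tilde b_k$ is a function of $b_k$.*

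*(ii) If Assumption 3 also holds, then $H_k=G_k$ for every $k$.*

The proof rests on the fact that functions of pairwise distinct indices can satisfy only a bounded number of independent linear relations. For smooth indices and constant coefficients this is Bol's bound in web geometry (see Pereira and Pirio, 2015). Fronzi (2026) applies a bound of this type to networks with two nodes. We use it once across units and once across periods. A component that no competitor matches on both sides is thereby forced to have low rank.

### 2.3 The number of components and the rank condition

**Proposition 1.** *Let $d_\alpha=d_\gamma=2$.*

*(i) For every $K$, take $a_k(x,y)=b_k(x,y)=y+x^k$ on a sufficiently small disc around $(1,0)$, and let $g_k$ be the centred version of $e^{sz}$. Then Assumptions 1 to 3 hold, as does Assumption 4 below.*

*(ii) For every integer $R\ge2$ there is a model with $K\le7R^3+1$ that satisfies Assumption 1 and has all interaction ranks at least $R^4$ on every rectangle, but in which $g$ is a sum of $K-1$ one-dimensional kernels.*

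By (ii), the rank required for the conclusion $L=K$ in Theorem 1 must grow at least like $K^{4/3}$. No threshold linear in $K$ would suffice.

## 3 Estimation of the components

Let $\Gamma_k$ be the matrix $\{G_k(\alpha_i,\gamma_t)\}$ after removal of row and column means, and let $\Gamma=\sum_k\Gamma_k$. The norms $\|\cdot\|_N$, $\|\cdot\|_T$ and $\|\cdot\|_{NT}$ are root mean squares, and inner products are scaled accordingly. The model is held fixed as $n=\min\{N,T\}\to\infty$.

**Assumption 4 (Regular components).** Each $g_k$ is $C^2$. There is $c>0$ such that $\|g_k(s,b_k)-g_k(s',b_k)\|_{L^2(\pi_\gamma)}\ge c|s-s'|$ for all $s,s'\in I_k$, and likewise in the second argument.

**Assumption 5 (Sampling).** The $\alpha_i$ and $\gamma_t$ are mutually independent draws from $\pi_\alpha$ and $\pi_\gamma$.

Assumption 4 makes the response map of each component an injective immersion. This is the uniform regime of Freeman and Kristensen (2026b), applied to one component at a time.

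### 3.1 A sieve of additive grouped effects

Fix $\kappa\in(0,\kappa_0)$. Take $L$ partitions of the units, each into at most $M$ groups. Let $\mathcal U_l\subset\mathbb R^N$ be the space of mean-zero vectors that are constant on the groups of the $l$th partition. We call the partitions *admissible* if
$$\Big\|\sum_l u_l\Big\|_N^2\ge\kappa\sum_l\|u_l\|_N^2\qquad\text{for all }u_l\in\mathcal U_l. \tag{3}$$
This is an eigenvalue condition on the group dummies. Admissible partitions of the periods, with spaces $\mathcal V_l\subset\mathbb R^T$, are defined in the same way.

The sieve $\mathcal G_{L,M}$ consists of all sums $\tilde\Gamma=\sum_{l\le L}\tilde\Gamma_l$ such that, for some admissible partitions, $\tilde\Gamma_l$ has its columns in $\mathcal U_l$ and its rows in $\mathcal V_l$. Statements about the components of $\tilde\Gamma$ apply to every such decomposition.

**Remark 2.** Some restriction like (3) is needed. Without it, one could split all groups by a binary attribute and move an arbitrarily large rank-one matrix from one component to another without changing the sum.

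### 3.2 Separating a first-step estimator

**Theorem 2 (Stable separation).** *Let Assumptions 1 to 5 hold. Let $M$ and $\epsilon$ be deterministic sequences with $M^2\log n=O(n)$, $\epsilon\ge1/M$ and $M\epsilon^2\to0$. Suppose that $\|\check\Gamma-\Gamma\|_{NT}=O_P(\epsilon)$, and let $\sum_k\hat\Gamma_k$ be a nearest point to $\check\Gamma$ in $\mathcal G_{K,M}$.*

*(i) After a permutation of the estimated components,*
$$\max_k\|\hat\Gamma_k-\Gamma_k\|_{NT}=O_P(M\epsilon^2).$$

*(ii) The root mean square deviation of $a_k(\alpha_i)$ from its group mean in the $k$th estimated partition is $O_P(M\epsilon^2)$. The same holds for $b_k(\gamma_t)$.*

*(iii) Let $\epsilon=o(\tau)$ and $M\tau^2\to0$. With probability tending to one, $K$ is the smallest $L$ for which $\mathcal G_{L,M}$ has an element within distance $\tau$ of $\check\Gamma$.*

With $M=\lceil1/\epsilon\rceil$, every component is estimated at the rate $\epsilon$ of the first step. Nothing else is assumed about $\check\Gamma$. In particular, the demeaned first-step estimator of Freeman and Kristensen (2026b), whenever it is consistent, gives consistent components if $M$ grows slowly enough. Taking $\check\Gamma=\Gamma$ shows that the matrix alone identifies $K$ and the components, with no knowledge of the latent spaces.

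The proof has three ingredients. First, (3) makes the rows of each fitted component approximately a bounded linear transformation of the rows of $\Gamma$. They therefore inherit the smoothness of $g$, however the groups were assigned. Second, these rows take only $M$ values, and $M$ discs of radius $\epsilon$ cover an area of order $M\epsilon^2$. Limits of fitted components are thus one-dimensional, and Theorem 1 gives consistency. Third, contamination of size $\delta$ by other components thickens the curve of rows into a strip with area of order $\delta$. This forces $\delta=O(M\epsilon^2)$.

### 3.3 Least squares and a lower bound

**Theorem 3 (Rates).** *Consider (2) under Assumptions 1 to 5.*

*(i) Suppose that, given the fixed effects, the errors are independent, have mean zero and are uniformly sub-Gaussian. Let $\sum_k\hat\Gamma_k$ minimise $\|Y-\tilde\Gamma\|_{NT}$ over $\mathcal G_{K,M}$, with $M=\lceil\sqrt{n/\log n}\,\rceil$. Then, after a permutation,*
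$$\max_k\|\hat\Gamma_k-\Gamma_k\|_{NT}=O_P\Big(\sqrt{\log n/n}\Big).$$

*(ii) Suppose that the errors are independent $N(0,\sigma^2)$ variables with $\sigma>0$, independent of the fixed effects. There is $c>0$ such that, for every $k$ and every estimator $\bar\Gamma$,*
$$P\big(\|\bar\Gamma-\Gamma_k\|_{NT}\ge c/\sqrt n\big)\to1.$$
*This holds even if the estimator knows all the functions, distributions and constants in the model.*

The lower bound applies to each model satisfying the assumptions. Not knowing the response functions and the indices therefore costs at most a factor $\sqrt{\log n}$ in the rate.

## 4 Conclusion

Sufficient nonlinearity removes the rotation problem from additive two-way fixed effects. The panel determines how many components there are and which units and periods are alike in each. It also determines each component nearly as fast as if the functions were known.

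We have not settled whether the logarithm in Theorem 3 can be removed, or where between $K^{4/3}$ and $K^2$ the rank threshold lies. Our estimator needs a lower bound on $\kappa_0$ and is defined by a global search over partitions. We make no claim about its computational cost.

## Appendix A. Proofs for Section 2

### A.1 Linear relations between distinct indices

We need a form of Bol's bound for $C^1$ indices and continuous weights, the setting of the linear superpositions of Vitushkin and Henkin (1967). The proof uses compactness of conditional expectation operators, as in Breiman and Friedman (1985).

**Lemma A.1.** *Let $p_1,\dots,p_m$, $m\ge2$, be $C^1$ functions with pairwise linearly independent gradients on an open set $O$. Let $w_1,\dots,w_m$ be continuous, with $w_1\not\equiv0$. There is an open interval $I\subset p_1(O)$ such that, as $(f_1,\dots,f_m)$ ranges over the continuous solutions of*
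$$\sum_j w_j\,f_j(p_j)=0\quad\text{on }O,$$
*the restrictions $f_1|_I$ span a space of dimension at most $\binom m2$.*

**Proof.** *Step 1: rescaling.* Shrink $O$ until $w_1$ has no zeros and each other weight either has no zeros or vanishes identically. Drop the vanishing terms. If only the first term remains, then $f_1=0$.

Otherwise restrict the equation to a plane through a point $x_0$, chosen so that the gradients at $x_0$ remain pairwise independent. Put
$$p_j^r(x)=\frac{p_j(x_0+rx)-p_j(x_0)}{r|\nabla p_j(x_0)|},\qquad w_j^r(x)=\frac{w_j(x_0+rx)}{w_j(x_0)}.$$
As $r\to0$, on bounded sets $w_j^r\to w_j^0=1$ uniformly and $p_j^r\to p_j^0=\xi_j^\top x$ in $C^1$. The $\xi_j$ are pairwise independent unit vectors. It suffices to bound, for one small $r>0$, the dimension of the space of square-integrable solutions of the rescaled equation on the unit disc $D$.

*Step 2: a compact operator.* Let $\mu_j^r$ be the density of the image of $(w_j^r)^2dx|_D$ under $p_j^r$. For $j\ne k$, let $\mu_{jk}^r$ be the density of the image of $w_j^rw_k^r\,dx|_D$ under $(p_j^r,p_k^r)$. For small $r$ this last map is a diffeomorphism close to an invertible linear map. A change of variables gives three facts:

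- $\mu_j^r(s)\to2\sqrt{1-s^2}$ uniformly on compact subsets of $(-1,1)$;
- the $\mu_{jk}^r$ are uniformly bounded and converge almost everywhere to $\mu_{jk}^0$;
- $\int\mu_{jk}^r(s,z)\,dz\le2\mu_j^r(s)$.

Set $c_{jk}^r(s,z)=\mu_{jk}^r(s,z)/\sqrt{\mu_j^r(s)\mu_k^r(z)}$, with $0/0=0$. On $[-1+\eta,1-\eta]^2$ these kernels converge boundedly almost everywhere.

Since $\xi_j\ne\pm\xi_k$, there is $\rho>0$ such that, for small $r$, no point of $D$ has both $|p_j^r|$ and $|p_k^r|$ above $1-\rho$. So for $\eta<\rho$, the density $\mu_k^r(z)$ is bounded below wherever $|s|>1-\eta$ and $\mu_{jk}^r(s,z)>0$. It follows that
$$\iint_{|s|>1-\eta}(c_{jk}^r)^2\le C\iint_{|s|>1-\eta}\frac{\mu_{jk}^r}{\mu_j^r}\le4C\eta+o(1).$$
The same bound holds for $|z|>1-\eta$. Hence $c_{jk}^r\to c_{jk}^0$ in $L^2(\mathbb R^2)$.

Let $\mathcal C_r$ be the operator on $L^2(\mathbb R)^m$ with these kernels off the diagonal and zeros on it. It is compact and self-adjoint, and $\mathcal C_r\to\mathcal C_0$ in norm. With $\varphi_j=f_j\sqrt{\mu_j^r}$,
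$$\int_D\Big(\sum_jw_j^rf_j(p_j^r)\Big)^2dx=\langle\varphi,(\mathrm{Id}+\mathcal C_r)\varphi\rangle. \tag{A.1}$$
The operator $\mathcal C_r$ annihilates the part of each $\varphi_j$ supported outside $p_j^r(D)$. So $\mathrm{Id}+\mathcal C_r$ is nonnegative, and its null space corresponds exactly to the square-integrable solutions.

*Step 3: the limit.* At $r=0$, differentiate the equation in the sense of distributions, once along $\xi_k^\perp$ for each $k\ne j$. This shows that $f_j$ is a polynomial of degree at most $m-2$. In each degree $e\le m-2$, the $m$ forms $(\xi_j^\top x)^e$ span a space of dimension $e+1$. The null space therefore has dimension $\sum_{e=0}^{m-2}(m-e-1)=\binom m2$. By Weyl's inequality, the multiplicity of the eigenvalue $-1$ of $\mathcal C_r$ is no larger for all small $r$. ∎

### A.2 Proof of Theorem 1

Call an open ball $O$ in the interior of $\Omega_\alpha$ *regular* if it has two properties.

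- For each $l$, either all the $T_{H_l}\psi$ are constant on $O$, or one of them, denoted $p_l$, has nonvanishing gradient on $O$ and all the others are $C^1$ functions of it.
- Any two of the functions $a_k$ and $p_l$ either have independent gradients throughout $O$ or are $C^1$ functions of each other there. We write $\sim$ for the second relation.

Every open set contains a regular ball. This follows by shrinking finitely many times, because functions with gradients parallel to $\nabla p\ne0$ are functions of $p$ in any coordinate box for $p$. By Assumption 1, $a_k\not\sim a_j$ for $k\ne j$. Regular balls $O'\subset\Omega_\gamma$, with functions $q_l$, are defined in the same way. Put
$$S_k(O)=\{l:p_l\sim a_k\},\qquad S'_k(O')=\{l:q_l\sim b_k\}.$$

*Step 1: $S_k(O)$ and $S'_k(O')$ intersect, for all regular $O$ and $O'$.* Suppose not. Write $S=S_k(O)$ and $H=G_k-\sum_{l\in S}H_l$. For continuous $\psi$ we have $T_H\psi=f_\psi(a_k)$ on $O$, and
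$$f_\psi(a_k)+\sum_{j\ne k}T_{G_j}\psi-\sum_{l\notin S}T_{H_l}\psi=0.$$
Collect terms with equivalent indices, and absorb constants in the term of some $a_j$ with $j\ne k$. At most $m=K+L-|S|$ indices remain. By Lemma A.1, the $f_\psi$ span at most $\binom m2$ dimensions on some interval $I\subset a_k(O)$.

Let $\mathcal T$ be the space of continuous mean-zero functions supported in $O\cap a_k^{-1}(I)$. A subspace $\mathcal T_0$ of codimension at most $\binom m2$ is orthogonal to every $T_H\psi$. For $\phi\in\mathcal T_0$ we thus have $T_H^*\phi=0$, that is,
$$T_{G_k}^*\phi=\sum_{l\in S}T_{H_l}^*\phi.$$
On $O'$, each term on the right is constant or is a function of some $q_l\not\sim b_k$. If all are constant, so is the left side. Otherwise Lemma A.1 applies with at most $|S|+1$ indices. In both cases there is an interval $J$ on which the functions $z\mapsto\int g_k(a_k,z)\phi\,d\pi_\alpha$, for $\phi\in\mathcal T_0$, span at most $\binom{|S|+1}2$ dimensions modulo constants.

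As $\phi$ ranges over all of $\mathcal T$, this dimension is at most
$$\binom m2+\binom{|S|+1}2\le\binom{K+L}2<2K^2.$$
Letting $\phi\,d\pi_\alpha$ approach differences of point masses gives the same bound for the interaction rank of $g_k$ on $I\times J$. This contradicts Assumption 2.

*Step 2: a single matching.* The sets $S_1(O),\dots,S_K(O)$ are disjoint and nonempty. So $L=K$ and each is a singleton. The same holds for the $S'_k(O')$. Step 1 now gives $S_k(O)=S'_k(O')$ for every pair of regular balls, so neither set depends on the ball. Order the $H_l$ so that both equal $\{k\}$.

*Step 3: conclusion.* The gradient of $T_{H_k}\psi$ is parallel to $\nabla a_k$ on a dense set, and hence throughout the interior. The level sets of $a_k$ are connected $C^1$ hypersurfaces, so $T_{H_k}\psi$ is a function of $a_k$. Likewise $T_{H_k}^*\phi$ is a function of $b_k$. By its singular value decomposition, $H_k$ is a function of $(a_k,b_k)$.

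If $H_k=\tilde g_k(\tilde a_k,\tilde b_k)$, then on each regular ball $\nabla p_k$ is a nonzero multiple of $\nabla\tilde a_k$. The preceding argument therefore applies to $\tilde a_k$, and likewise to $\tilde b_k$. This proves (i).

Finally, the functions $(T_{H_k}-T_{G_k})\psi$ have mean zero, depend only on their respective $a_k$, and sum to zero. Under Assumption 3 each vanishes, which proves (ii). ∎

### A.3 Proof of Proposition 1

*(i)* Let $r$ be the radius of the disc. The gradients $(kx^{k-1},1)$ are pairwise independent near $(1,0)$. Along a level curve $y=c-x^k$ that meets the disc, $y=O(r)$ for $|x-1|\le r$. So for small $r$, the function $(x-1)^2+y^2$ is convex in $x$ along the curve, and the level set is connected. This gives Assumption 1.

Assumption 2 holds because distinct exponentials are linearly independent on every interval. The difference quotient of $e^{sz}$ in $s$, extended by the derivative, is continuous and never constant in $z$. Its variance therefore has a positive minimum, which gives Assumption 4.

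It suffices to verify Assumption 3 for the uniform distribution. By (A.1) with unit weights and compactness of $\mathcal C_r$, the assumption holds if every square-integrable solution of $\sum_kf_k(a_k)=0$ consists of constants. Suppose there is another solution. A shift in $y$ shifts all indices equally. Convolving the $f_k$ with a common narrow kernel therefore gives a smooth nonconstant solution on a slightly smaller closed disc.

On that disc, consider the smooth complex tuples $(\phi_k)$ with $\sum_k\phi_k(a_k)\nabla a_k=0$. They form a nonzero space, which is finite-dimensional by the proof of Lemma A.1. Differentiating in $y$ shows that it is invariant under $(\phi_k)\mapsto(\phi_k')$. It therefore contains an eigenvector $\phi_k(s)=c_ke^{\lambda s}$ with $c\ne0$, and
$$\sum_kc_ke^{\lambda x^k}=0,\qquad\sum_kc_k\,kx^{k-1}e^{\lambda x^k}=0.$$
For $\lambda\ne0$ the first identity is impossible, because the entire functions $e^{\lambda x^k}$ have distinct orders of growth. For $\lambda=0$ the second is impossible.

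*(ii)* Write $\alpha=(x,y)$ and $\gamma=(x',y')$. For $\tau=1,\dots,R^3$ let
$$a_\tau=(x-\tau)^{-1}+y(x-\tau)^{R-1},$$
and let $b_\tau$ be the same function of $\gamma$. For $1\le j\le R$,
$$a_\tau^j-(x-\tau)^{-j}=\sum_{i=1}^j\binom ji y^i(x-\tau)^{Ri-j}$$
is a polynomial in $\tau$ of degree less than $R^2$. As $\tau$ and $j$ vary, these functions of $\alpha$ thus span at most $R^3$ dimensions. Consequently
$$\sum_{\tau,j}a_\tau^jb_\tau^j=g_0(x,x')+\sum_{m\le2R^3}u_m(\alpha)v_m(\gamma),\qquad g_0=\sum_{\tau,j}(x-\tau)^{-j}(x'-\tau)^{-j},$$
with rational $u_m$ and $v_m$. The kernel $g_0$ has interaction rank $R^4$ on every rectangle that avoids its poles.

Products with a constant factor vanish on centring. Rewrite each other product as
$$uv=\tfrac13\sum_{j=1}^3\big(u+c_j\ell(\alpha)\big)\big(v+c'_j\ell'(\gamma)\big),\qquad c=(1,2,-3),\quad c'=(5,-4,-1),$$
where $\ell$ and $\ell'$ are linear functions chosen separately for each product.

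The slopes $\partial_xa_\tau/\partial_ya_\tau$ are distinct rational functions. So at a generic point, and for generic choices of $\ell$, the gradients of $x$, the $a_\tau$ and all the $u+c_j\ell$ are pairwise independent. The same holds for $\gamma$. Smooth functions with nonzero gradients have connected level sets in small discs, by the convexity argument in (i). Hence these indices satisfy Assumption 1 on small discs.

Up to additive terms, we have written $g_0=\sum_{k<K}h_k(a_k,b_k)$ with $K-1\le7R^3$. The model with components $g_0$ and $e^{a_kb_k}$, $k<K$, then has the same centred sum as the $K-1$ kernels $e^{a_kb_k}+h_k(a_k,b_k)$. ∎

## Appendix B. Stability for a fixed design

This appendix concerns a deterministic sequence of designs and numbers $M,\epsilon$ with $\epsilon\ge1/M$ and $M\epsilon^2\to0$. We suppress the sequence index. Constants, boundedness and equicontinuity are uniform along the sequence.

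Let $\Lambda=M^{-1}\mathbb Z^2\cap[-M,M]^2$. Let $\mathcal S_M$ be the family of sets
$$\Big\{\alpha:\operatorname{dist}\Big(\sum_k\chi_k(a_k(\alpha)),A\Big)\le j/M\Big\}.$$
Here $j\in\{1,\dots,M\}$, the set $A\subset\Lambda$ has at most $M$ points, and $\chi_k:I_k\to\Lambda$ is constant on each of $M$ equal subintervals. Then $\log|\mathcal S_M|=O(M\log M)$. Writing $\pi_{\alpha,N}$ for the empirical measure, we assume throughout this appendix that
$$\pi_{\alpha,N}\Rightarrow\pi_\alpha,\qquad\max_{S\in\mathcal S_M}|\pi_{\alpha,N}(S)-\pi_\alpha(S)|\to0, \tag{B.1}$$
together with the same conditions for $\gamma$.

### B.1 An area bound

**Lemma B.1.** *Let $f=(f_1,f_2)=\sum_k\phi_k(a_k)$, where the maps $\phi_k:I_k\to\mathbb R^2$ are bounded in $C^1$. Suppose that*
$$N^{-1}\sum_i\operatorname{dist}(f(\alpha_i),A)^2=O(\epsilon^2)$$
*for sets $A$ of at most $M$ points. Suppose also that, on a fixed interior ball and for fixed vectors $\xi_1,\xi_2$,*
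$$\partial_{\xi_1}f_1\ge c>0,\qquad\det(\partial_{\xi_1}f,\partial_{\xi_2}f)\ge\rho>0,$$
*where $\rho$ may vary along the sequence. Then $\rho=O(M\epsilon^2)$.*

**Proof.** Use affine coordinates $(x_1,x_2,y)$ with origin at the centre of the ball and first two axes $\xi_1,\xi_2$. Let $C$ bound $|\partial_2f_1|$. Take
$$B_0=\{|x_1|\le h,\ |x_2|\le ch/(2C),\ |y|\le h\},$$
with $h$ fixed and so small that $2B_0$ lies inside the ball.

For fixed $y$, the map $f$ is injective on $B_0$. To see this, take two distinct points with the same value of $f_1$. As $x_2$ moves between their second coordinates, $f_1$ changes by at most $ch$. So for each such $x_2$, exactly one $x_1\in[-2h,2h]$ restores the original value. These points form a $C^1$ curve joining the two points, along which $df_2/dx_2=\det/\partial_1f_1>0$.

A change of variables now gives, for Borel sets $W\subset\mathbb R^2$,
$$\pi_\alpha\big(B_0\cap f^{-1}(W)\big)\le C'\operatorname{area}(W)/\rho. \tag{B.2}$$

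By Markov's inequality, for a large constant $C_1$ the set $\{\operatorname{dist}(f,A)\le C_1\epsilon\}$ has empirical measure at least $1-\pi_\alpha(B_0)/2$. Discard the points of $A$ at distance more than one from the range of $f$. Round the remaining points to $\Lambda$, and round each $\phi_k$ to a step function $\chi_k$. The rounding errors are $O(1/M)=O(\epsilon)$. We obtain $S\in\mathcal S_M$ with
$$\{\operatorname{dist}(f,A)\le C_1\epsilon\}\subset S\subset\{\operatorname{dist}(f,A)\le C_2\epsilon\}.$$
By (B.1), eventually $\pi_\alpha(S\cap B_0)\ge\pi_\alpha(B_0)/3$. By (B.2), the same probability is $O(M\epsilon^2/\rho)$. ∎

### B.2 From the sum to the components

**Proposition B.1.** *Let Assumptions 1 to 4 and (B.1) hold. If $\tilde\Gamma\in\mathcal G_{K,M}$ and $\|\tilde\Gamma-\Gamma\|_{NT}=O(\epsilon)$, then*
$$\delta:=\min_\sigma\max_k\|\tilde\Gamma_{\sigma(k)}-\Gamma_k\|_{NT}=O(M\epsilon^2),$$
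*where $\sigma$ ranges over permutations.*

**Proof.** Suppose not. Pass to a subsequence along which $\delta/(M\epsilon^2)\to\infty$, and label the fitted components so that the identity attains the minimum. Write $a_{ki}=a_k(\alpha_i)$ and $b_{kt}=b_k(\gamma_t)$.

*Step 1: smooth versions of the fitted rows.* Let $\Pi$ denote demeaning in $\mathbb R^T$, and put
$$\Phi_k(s)=\Pi\Big(g_k(s,b_{kt})-N^{-1}\sum_ig_k(a_{ki},b_{kt})\Big)_{t\le T}.$$
Row $i$ of $\Gamma_k$ is $\Phi_k(a_{ki})$, and $\Phi_k$ is bounded in $C^2$ with respect to $\|\cdot\|_T$. The difference quotients of $g_k$ in $s$ form a bounded equicontinuous family of functions of $\gamma$. Their empirical variances therefore converge uniformly. By Assumption 4, eventually
$$\|\Phi_k(s)-\Phi_k(s')\|_T\ge c|s-s'| \tag{B.3}$$
for some $c>0$. The same holds for the curves $\Psi_k$ whose values $\Psi_k(b_{kt})$ are the columns of $\Gamma_k$.

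Define a linear map $Q_l$ on $\mathbb R^T$ as follows. It is the identity on $\mathcal V_l$. It is zero on constants and on $\mathcal V_k$ for $k\ne l$. On the orthogonal complement of all these spaces it is multiplication by $1/K$. By admissibility, $Q_l$ is well defined and $\|Q_l\|\le\kappa^{-1/2}$. Also $\sum_lQ_l=\Pi$. Set
$$F_l(\alpha)=\sum_kQ_l\Phi_k(a_k(\alpha)).$$
Since $Q_l$ maps each row of $\tilde\Gamma$ to the corresponding row of $\tilde\Gamma_l$,
$$N^{-1}\sum_i\|F_l(\alpha_i)-\operatorname{row}_i\tilde\Gamma_l\|_T^2=O(\epsilon^2). \tag{B.4}$$
The matrix $\tilde\Gamma_l$ has at most $M$ distinct rows. So for any $e_1,e_2\in\mathbb R^T$ of bounded norm, the map
$$f=\big(\langle F_l,e_1\rangle_T,\langle F_l,e_2\rangle_T\big) \tag{B.5}$$
satisfies the smoothness and distance hypotheses of Lemma B.1. The same construction applies to columns.

*Step 2: $\delta\to0$.* The matrices $\tilde\Gamma_l$ are bounded in $\|\cdot\|_{NT}$. By a diagonal argument, (B.1) and the Riesz representation theorem, along a subsequence there are $H_l\in L^2(\pi_\alpha\otimes\pi_\gamma)$ with
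$$\frac1{NT}\sum_{i,t}\tilde\Gamma_{l,it}\,\chi(\alpha_i,\gamma_t)\to\iint H_l\,\chi\,d\pi_\alpha\,d\pi_\gamma$$
for all continuous $\chi$. The $H_l$ are centred and sum to $g$.

Identify a continuous $\psi$ with the vector $(\psi(\gamma_t))_t$. The functions $\langle F_l,\psi\rangle_T$ are precompact in $C^1$, and by (B.4) every limit point is a version of $T_{H_l}\psi$. So they converge in $C^1$ to that version. If two such limits had independent gradients at an interior point, Lemma B.1 would apply with $\rho$ constant, contradicting $M\epsilon^2\to0$. The argument for columns is the same. Each $H_l$ is therefore one-dimensional, and Theorem 1 gives $H_{\sigma(k)}=G_k$ for some permutation $\sigma$.

It remains to show that $\Delta=\tilde\Gamma_{\sigma(k)}-\Gamma_k$ tends to zero in norm. Partition each support into finitely many cells with diameter at most $h$, positive probability and null boundary. By (B.4), the rows of $\Delta$ agree with a uniformly Lipschitz function of $\alpha_i$, up to $o(1)$ in root mean square. Averaging rows within cells thus changes $\Delta$ by at most $Ch+o(1)$. The same holds for columns.

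Averaging is a contraction, so $\Delta$ is within $2Ch+o(1)$ of its matrix of block averages. Those finitely many averages tend to zero, by the convergence just proved and approximation of cell indicators by continuous functions. Since $h$ is arbitrary, $\delta\to0$.

*Step 3: the rescaled error is smooth.* Choose $\hat b_{kt}\in J_k$ so that $\Psi_k(\hat b_{kt})$ is nearest to column $t$ of $\tilde\Gamma_k$, with the same choice throughout each group. By the column version of (B.3),
$$\|\hat b_k-b_k\|_T\le(2/c)\,\|\tilde\Gamma_k-\Gamma_k\|_{NT}\le2\delta/c. \tag{B.6}$$
Let $R_{lk}=Q_l-\mathbf 1\{k=l\}\Pi$ and $W_{lk}=\delta^{-1}R_{lk}\Phi_k$. The map $R_{lk}$ annihilates every vector that is constant on the groups of the $k$th partition of the periods. Hence
$$W_{lk}'(s)=\delta^{-1}R_{lk}\Big(\int_{\hat b_{kt}}^{b_{kt}}\partial_s\partial_zg_k(s,z)\,dz\Big)_{t\le T}.$$
By (B.6) and uniform continuity of $\partial_s\partial_zg_k$, the derivatives $W'_{lk}$ are bounded and equicontinuous. Moreover,
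$$\sum_iW_{lk}(a_{ki})=0,\qquad\sum_lW_{lk}=0, \tag{B.7}$$
and
$$F_l=\Phi_l(a_l)+\delta X_l,\qquad X_l:=\sum_kW_{lk}(a_k). \tag{B.8}$$

Fix $l$, an interior point $\alpha_0$ and a vector $\xi\perp\nabla a_l(\alpha_0)$. The next two steps show that $\|\partial_\xi X_l(\alpha_0)\|_T\to0$.

*Step 4: the normal part.* We claim that the part of $\partial_\xi X_l(\alpha_0)$ orthogonal to $\Phi_l'(a_l(\alpha_0))$ tends to zero. Suppose its norm is bounded below along a subsequence. In (B.5), let $e_1$ be the unit vector along $\Phi_l'(a_l(\alpha_0))$ and $e_2$ the unit vector along this orthogonal part. Take $\xi_1=\nabla a_l(\alpha_0)$ and $\xi_2=\xi$.

By (B.8), the Jacobian of $f$ in these directions is $A+\delta B$, where
$$A_{ij}=\langle\Phi_l'(a_l),e_i\rangle_T\,\partial_{\xi_j}a_l,\qquad B_{ij}=\langle\partial_{\xi_j}X_l,e_i\rangle_T.$$
Both matrices are bounded and equicontinuous, and $A$ has rank at most one at every point. Thus
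$$\delta^{-1}\det(A+\delta B)=A_{11}B_{22}+A_{22}B_{11}-A_{12}B_{21}-A_{21}B_{12}+O(\delta).$$
At $\alpha_0$ the only nonzero entry of $A$ is $A_{11}$, which is bounded below by (B.3). The entry $B_{22}(\alpha_0)$ is bounded below by supposition. By equicontinuity, the derivative hypotheses of Lemma B.1 hold on a fixed ball, with $\rho$ a constant multiple of $\delta$. The lemma gives $\delta=O(M\epsilon^2)$, a contradiction.

*Step 5: the tangential part.* Extend $\xi$ to a continuous vector field orthogonal to $\nabla a_l$ on a closed ball around $\alpha_0$. By Step 4, at each point of the ball,
$$\partial_\xi X_l=\lambda\,\Phi_l'(a_l)+o(1),\qquad\lambda:=\frac{\langle\partial_\xi X_l,\Phi_l'(a_l)\rangle_T}{\|\Phi_l'(a_l)\|_T^2}.$$
The functions $\lambda$ are bounded and equicontinuous. Let $\lambda_*$ be a uniform limit point.

Fix a continuous $\psi$. Along a further subsequence, $\langle W'_{lk},\psi\rangle_T$ converges uniformly to a continuous function $f_{k,\psi}$ for each $k\ne l$. Taking inner products with $\psi$ and passing to the limit gives
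$$\lambda_*\,f_{l,\psi}(a_l)=\sum_{k\ne l}(\partial_\xi a_k)\,f_{k,\psi}(a_k),\qquad f_{l,\psi}(s):=\int\partial_sg_l(s,b_l)\,\psi\,d\pi_\gamma.$$
The weights in this equation do not depend on $\psi$.

If $\lambda_*\not\equiv0$, apply Lemma A.1 on an open set where $\lambda_*\ne0$ and the gradients are pairwise independent. The $f_{l,\psi}$ then span at most $\binom K2$ dimensions on some interval. Letting $\psi\,d\pi_\gamma$ approach point masses, so do the functions $\partial_sg_l(\cdot,z)$. This contradicts Assumption 2. Hence $\lambda\to0$, and $\|\partial_\xi X_l(\alpha_0)\|_T\to0$.

*Step 6: conclusion.* Two interior points $\alpha,\alpha'$ with the same value of $a_l$ are joined by a piecewise $C^1$ path in their level set. Integrating along it, bounded convergence gives $\|X_l(\alpha)-X_l(\alpha')\|_T\to0$. Now draw $\alpha$ and $\alpha'$ from $\pi_\alpha$, independently given a common value of $a_l$. A second use of bounded convergence gives
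$$\mathbb E\big\|X_l-\mathbb E[X_l\mid a_l]\big\|_T^2\to0.$$

The function inside the norm is additive, and its $k$th term is $W_{lk}(a_k)$ for $k\ne l$. Applying Assumption 3 to each of its $T$ coordinates yields
$$\mathbb E\|W_{lk}(a_k)-\mathbb EW_{lk}(a_k)\|_T^2\to0\qquad(k\ne l).$$
The $W_{lk}$ are uniformly Lipschitz and $a_k$ has support $I_k$, so their oscillation tends to zero. The first identity in (B.7) gives $W_{lk}\to0$ uniformly for $k\ne l$. The second extends this to $k=l$.

Thus $X_l\to0$ uniformly for every $l$. By (B.4) and (B.8), $\delta\le O(\epsilon)+o(\delta)$. Since $\epsilon\le M\epsilon^2$, this contradicts $\delta/(M\epsilon^2)\to\infty$. ∎

## Appendix C. Proofs for Section 3

We use the following form of the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1). If $x_1,\dots,x_N\in\mathbb R^q$ are independent, $\mathbb Ex_ix_i^\top=\mathrm{Id}$ and $|x_i|^2\le R$, then for $0<\eta<1$,
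$$P\Big(\Big\|N^{-1}\sum_ix_ix_i^\top-\mathrm{Id}\Big\|>\eta\Big)\le2q\,e^{-\eta^2N/(3R)}.$$

**Lemma C.1.** *Let Assumptions 1 to 5 hold, with $M\to\infty$ and $M^2\log n=O(n)$. There is a matrix $\Gamma^\circ$, depending only on the fixed effects, such that $P(\Gamma^\circ\in\mathcal G_{K,M})\to1$ and $\|\Gamma^\circ-\Gamma\|_{NT}=O_P(1/M)$.*

**Proof.** Let $p=C_0\log M/N$, with $C_0$ a large constant. Then $p=O(M^{-2})$. Divide $I_k$ into $M$ equal cells. Merge consecutive cells from the left, closing a bin as soon as its probability reaches $p$, and attach any remainder to the last bin.

Let $\bar a_k$ equal, on each bin, the midpoint of the cell that closed it. The other cells of a bin have total probability less than $2p$, and the squared lengths of the bins sum to at most $|I_k|^2$. Hence
$$\mathbb E(a_k-\bar a_k)^2\le|I_k|^2(M^{-2}+2p)=O(M^{-2}).$$
Define $\bar b_k$ in the same way. Let $\Gamma^\circ$ be the matrix $\sum_kg_k(\bar a_k(\alpha_i),\bar b_k(\gamma_t))$ with row and column means removed. The error bound follows from Markov's inequality, since the $g_k$ are Lipschitz.

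It remains to check (3). Let $\mathcal W$ be the space of sums $\sum_kf_k(a_k)$ with each $f_k$ constant on bins. Its dimension is at most $KM$. Every bin has probability at least $p$, so Assumption 3 gives $\|f\|_\infty^2\le C\|f\|_{L^2}^2/p$ on $\mathcal W$. The vector of an orthonormal basis of $\mathcal W$ therefore has squared length at most $C/p$.

Choose $\eta$ with $\kappa_0(1-\eta)/(1+\eta)\ge\kappa$. For $C_0$ large, the Chernoff inequality shows that, with probability tending to one, the empirical second moment of every $f\in\mathcal W$ is within a factor $1\pm\eta$ of its population value. Since $\mathcal W$ contains the constants, the same holds for variances. Assumption 3 then implies (3). The periods are treated identically. ∎

**Proof of Theorem 2.** By Lemma C.1, the nearest point $\hat\Gamma$ satisfies $\|\hat\Gamma-\Gamma\|_{NT}=O_P(\epsilon)$. Since $M\log M=o(n)$, Hoeffding's inequality and a union bound show that (B.1) holds in probability.

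For a constant $C$, let $Z$ be the supremum of $\delta/(M\epsilon^2)$ over all decompositions in $\mathcal G_{K,M}$ whose sum is within $C\epsilon$ of $\Gamma$. Set $Z=0$ if there are none. Every subsequence has a further subsequence along which (B.1) holds almost surely. Along it, $Z$ is almost surely bounded by Proposition B.1. Hence $Z=O_P(1)$ for every $C$, which proves (i).

Part (ii) follows from (B.6) and its analogue for units, since group means minimise within-group squared deviations.

For (iii), Lemma C.1 shows that $L=K$ qualifies with probability tending to one. Suppose some $L<K$ qualifies. Adding trivial partitions gives an element of $\mathcal G_{K,M}$ that has a zero component and lies within $\tau+O_P(\epsilon)$ of $\Gamma$. The argument for (i), with $\tau$ in place of $\epsilon$, then bounds $\min_k\|\Gamma_k\|_{NT}$ by $O_P(M\tau^2)$. But $\|\Gamma_k\|_{NT}$ converges in probability to $\|G_k\|_{L^2}>0$. So this event has probability tending to zero. ∎

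**Proof of Theorem 3.** *(i)* The additive effects are orthogonal to $\Gamma$ and to the sieve. On the event $\Gamma^\circ\in\mathcal G_{K,M}$, least squares therefore gives
$$\|\hat\Gamma-\Gamma\|_{NT}^2\le\|\Gamma^\circ-\Gamma\|_{NT}^2+2\langle\varepsilon,\hat\Gamma-\Gamma^\circ\rangle_{NT}.$$
Given the fixed effects, $\hat\Gamma-\Gamma^\circ$ lies in one of at most $M^{K(N+T)}$ fixed subspaces, each of dimension at most $KM^2+1$. The unit sphere of a $q$-dimensional space has a $1/2$-net with at most $5^q$ points. A sub-Gaussian union bound over these nets bounds the inner product by $\zeta\|\hat\Gamma-\Gamma^\circ\|_{NT}$, where
$$\zeta^2=O_P\Big(\frac{M^2+(N+T)\log M}{NT}\Big)=O_P(M^{-2}).$$
So $\|\hat\Gamma-\Gamma\|_{NT}=O_P(1/M)$. Apply Theorem 2 with $\check\Gamma=\hat\Gamma$ and $\epsilon=1/M$.

*(ii)* By symmetry, assume $T\le N$. Choose an interior cube with an edge direction $\xi$ along which $\partial_\xi a_k$ is positive and bounded away from zero. Cut it perpendicularly to $\xi$ into an even number of slabs of thickness $h\asymp T^{-1/2}$. Pair each point of an odd slab with its translate by $h\xi$.

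Let the information $\mathcal I$ consist of $Y$, all the $\gamma_t$, each $\alpha_i$ outside the cube, and the pair containing each $\alpha_i$ inside it. Given $\mathcal I$, the $\alpha_i$ are independent and take at most two values each.

For a unit in the cube, the prior odds between its two values are bounded above and below, by the density bounds. The two mean vectors for its row of $Y$ differ by $O(h)$ in each of $T$ entries. The log-likelihood ratio is thus Gaussian with bounded mean and variance under either value. Units are independent given the $\gamma_t$. So for some $c_1>0$, with probability tending to one, at least $c_1N$ units have posterior mass at least $c_1$ on both values.

Let $x_i=\Pi(g_k(a_{ki},b_{kt}))_{t\le T}$, so that row $i$ of $\Gamma_k$ is $x_i-\bar x$. By (B.3) and Lipschitz continuity, with probability tending to one the two possible values of $x_i$ are between $c_2h$ and $Ch$ apart. Conditional independence gives
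$$\|\bar x-\mathbb E[\bar x\mid\mathcal I]\|_T=O_P(h/\sqrt N).$$
The vector $\operatorname{row}_i\bar\Gamma+\mathbb E[\bar x\mid\mathcal I]$ is determined by $\mathcal I$. For each of the $c_1N$ units, it misses $x_i$ by at least $c_2h/2$ with conditional probability at least $c_1$, independently across units. By the law of large numbers, $\|\bar\Gamma-\Gamma_k\|_{NT}\ge c_3h$ with probability tending to one, where $c_3>0$ does not depend on the estimator. ∎

## References

Beutel, A., A. Ahmed and A. J. Smola (2015). ACCAMS: Additive co-clustering to approximate matrices succinctly. *Proceedings of the 24th International Conference on World Wide Web*.

Bonhomme, S., T. Lamadon and E. Manresa (2022). Discretizing unobserved heterogeneity. *Econometrica* 90.

Breiman, L. and J. H. Friedman (1985). Estimating optimal transformations for multiple regression and correlation. *Journal of the American Statistical Association* 80.

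Buja, A., T. Hastie and R. Tibshirani (1989). Linear smoothers and additive models. *Annals of Statistics* 17.

Cheng, X., F. Schorfheide and P. Shao (2019). Clustering for multi-dimensional heterogeneity. Working paper.

Freeman, H. and D. Kristensen (2026a). Inference on linear regressions with two-way unobserved heterogeneity. arXiv:2605.06491.

Freeman, H. and D. Kristensen (2026b). Identification and estimation in panel data models with nonparametric two-way fixed effects. arXiv:2608.27155.

Fronzi, M. (2026). Uniqueness of shallow Kolmogorov–Arnold networks: sparse nodes, few inputs, and exact reconstruction. arXiv:2612.38050.

Gao, C., Y. Lu and H. H. Zhou (2015). Rate-optimal graphon estimation. *Annals of Statistics* 43.

Klopp, O., Y. Lu, A. B. Tsybakov and H. H. Zhou (2019). Structured matrix estimation and completion. *Bernoulli* 25.

Lachapelle, S., D. Mahajan, I. Mitliagkas and S. Lacoste-Julien (2023). Additive decoders for latent variables identification and Cartesian-product extrapolation. arXiv:2307.02598.

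Pereira, J. V. and L. Pirio (2015). *An Invitation to Web Geometry*. Springer.

Sasaki, H. (2024). Identifiability of a statistical model with two latent vectors: Importance of the dimensionality relation and application to graph embedding. arXiv:2405.19760.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics* 12.

Vitushkin, A. G. and G. M. Henkin (1967). Linear superpositions of functions. *Russian Mathematical Surveys* 22.

Yuan, M. (2011). On the identifiability of additive index models. *Statistica Sinica* 21.
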